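\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Thold}{T_{\text{\rm hold-in}}}
\newcommand{\Tov}{T_{\rm ov}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Charge-pump phase-locked loop with current mismatch:
the jump and the collapse of the hold-in range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known formula for the hold-in range of the second-order charge-pump phase-locked loop assumes equal up and down pump currents. We determine how much of it survives without this assumption, keeping the ideal phase-frequency detector, the proportionally-integrating filter and the linear oscillator. For damping factor $\zeta<1/\sqrt{12}$ the hold-in range is discontinuous at equal currents: an arbitrarily small deficit of the up current lowers the constant $4$ in the formula to $3$, which is sharp as the deficit tends to zero. For a fixed nonzero mismatch and filter resistance $R\to0$, the range of reference periods shrinks as $\sqrt R$, and the set of stable periods splits into an unbounded number of components. The exact asymptotic coefficient is found, and it depends on the arithmetic of the ratio of the currents. In the absence of overload, exponential stability is shown to be equivalent to the decay of one step response of the piecewise-linear first approximation. For $\zeta\ge1/4$ and arbitrary currents, explicit inequalities describe all stable periods, apart from the cases of equality.
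\end{abstract}

\section{Introduction}

Charge-pump phase-locked loops (CP-PLLs) generate clocks and carrier frequencies in digital and radio circuits. Such a loop corrects its voltage-controlled oscillator (VCO) once per reference period $T$, so it can stay locked only if $T$ is short enough. The admissible periods form the hold-in range.

The first stability limit was derived by F.~Gardner from a linear sampled model \cite{Gardner}. An exact nonlinear model was given by M.~Van Paemel \cite{Paemel} and completed in \cite{Model}. Its first approximation is only piecewise linear, and was studied by Curran, Bi and Feely with a quadratic Lyapunov function \cite{Curran}; see \cite{Razavi} for a time-variant approach. Kuznetsov, Matveev, Yuldashev and Yuldashev \cite{KMYY} took the VCO overload into account and obtained
\begin{equation}\label{eq:known}
\Thold=\min\Big\{\sqrt{\frac{4C}{KI_p}},\ \frac1{KI_pR}\Big\},
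\end{equation}
where $K$ is the VCO gain, $I_p$ is the pump current, and $R,C$ are the filter elements.

In \eqref{eq:known} the pump sources and sinks the same current. In a circuit the up current $I_+$ and the down current $I_-$ come from different transistors. Their mismatch is usually treated as a cause of phase offset and reference spurs \cite{Rhee}; we know of no analysis of its effect on local stability in the exact model. There is a reason to expect an effect. The proof in \cite[Appendix~B]{KMYY} has to set aside one period, $T=\sqrt{3C/(KI_p)}$, at which the first approximation has undamped solutions of period three.

This paper shows that the exceptional period is the limit of robustness of \eqref{eq:known}. If it lies below the overload limit, then any deficit of the up current turns it into an interval of instability, while a small excess does not (Theorem~\ref{thm:jump}). For small $R$, mismatch of either sign opens many such intervals, and the hold-in range tends to zero according to an exact asymptotic law (Theorem~\ref{thm:small}). We also give a necessary and sufficient condition of exponential stability (Theorem~\ref{thm:criterion}) and find the least damping for which no mismatch can reduce the hold-in range (Corollary~\ref{cor:worst}).

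The first approximation belongs to a well-known class of planar maps with two linear pieces. Such a map can be unstable when both pieces are stable \cite{Hassouneh}, and periodic orbits were used to locate this effect in \cite{Ganguli}. The reduction to a circle map appears in \cite{Do,Simpson}. The area-preserving case, which corresponds to $R=0$, and its resonances are studied in \cite{Beardon,Lagarias}. The task here is to find which resonances overcome the damping.

\section{Mathematical model of the CP-PLL with unequal currents}

We use the circuit of \cite{KMYY} and change only the pump. The phase-frequency detector has three states. A reference edge raises the state and a VCO edge lowers it, whenever this is possible. In the three states the pump current $i(t)$ equals $-I_-$, $0$ and $I_+$. The capacitor voltage and the VCO phase obey
\begin{equation}\label{eq:ode}
\dot v_c=\frac iC,\qquad
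\dot\theta_{\rm vco}=\omega_{\rm vco}^{\rm free}+K(v_c+Ri),
\end{equation}
and the VCO edges occur at integer values of $\theta_{\rm vco}$. The constants $K,R,C,I_\pm$ are positive. As in \cite{KMYY}, there is no reset delay, leakage or ripple capacitor.

Put
\[
\alpha_\pm=KI_\pm RT,\quad
\beta_\pm=\frac{KI_\pm T^2}{2C},\quad
r=\frac{RC}{T}=\frac{\alpha_\pm}{2\beta_\pm},\quad
\omega_\pm=\sqrt{\frac{KI_\pm}{C}},\quad
\zeta=\frac{\omega_-RC}{2}.
\]
Thus the damping factor $\zeta$ refers to the down current. We write $I_h=2I_+I_-/(I_++I_-)$ for the harmonic mean of the currents, and $\beta_h$ for that of $\beta_\pm$.

\subsection{Overload}
Near the locked state a down pulse multiplies the VCO frequency by approximately $1-\alpha_-$. Hence there is no local overload exactly when $\alpha_-<1$, i.e.
\begin{equation}\label{eq:ov}
T<\Tov=\frac1{KI_-R}=\frac{RC}{4\zeta^2}.
\end{equation}
Condition \eqref{eq:ov} is assumed whenever stability is discussed.

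\subsection{Discrete time equations}
Measure time in reference periods. Near the locked state let the $k$th VCO edge occur at time $k+p_k$. The $k$th pulse has width $|p_k|$; it is an up pulse if $p_k>0$ and a down pulse if $p_k<0$. Let $1+u_k$ be the VCO frequency after this pulse, and write $p^+=\max(p,0)$, $p^-=\min(p,0)$.

Between two consecutive VCO edges the phase grows by one. This interval contains the $k$th pulse if it is a down pulse, and the $(k+1)$st pulse if it is an up pulse. Integration of \eqref{eq:ode} gives
\begin{equation}\label{eq:model}
\begin{aligned}
&(1+u_k)(1+p_{k+1}-p_k)+\alpha_+p_{k+1}^++\beta_+(p_{k+1}^+)^2
+\alpha_-p_k^-+\beta_-(p_k^-)^2=1,\\
&u_{k+1}=u_k+2\beta_+p_{k+1}^++2\beta_-p_{k+1}^-.
\end{aligned}
\end{equation}
The left-hand side of the first equation is strictly increasing in $p_{k+1}$, so \eqref{eq:model} defines a continuous map near $p=u=0$. We call this fixed point the locked state, whether or not it is stable. For $I_+=I_-$ the map is the local form of the model in \cite{KMYY}.

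\section{Small-signal analysis: a stability criterion}

Introduce the variables
\[
h_k=p_k-\alpha_-p_k^-,\qquad x_{k+1}=h_k-u_k,\qquad z_k=(h_k,x_{k+1}).
\]
By \eqref{eq:ov} the change $(p_k,u_k)\mapsto z_k$ is bi-Lipschitz. The first equation in \eqref{eq:model} becomes $p_{k+1}+\alpha_+p_{k+1}^+=x_{k+1}+O(|z_k|^2)$. Therefore $z_{k+1}=q(z_k)+O(|z_k|^2)$, where for $z=(h,x)$
\begin{equation}\label{eq:q}
q(z)=M_\pm z\quad\text{if }\pm x\ge0,\qquad
M_\pm=\begin{pmatrix}0&\delta_\pm\\-1&\tau_\pm\end{pmatrix},
\end{equation}
\[
g_+=\frac{2\beta_+}{1+\alpha_+},\qquad g_-=2\beta_-,\qquad
\delta_\pm=1-rg_\pm\in(0,1),\qquad \tau_\pm=1+\delta_\pm-g_\pm .
\]
From now on a \emph{solution} means a solution of the first approximation $z_{k+1}=q(z_k)$. Along it
\begin{equation}\label{eq:scalar}
h_k=\delta_\pm x_k,\qquad u_k-u_{k-1}=g_\pm x_k,\qquad u_k=h_k-x_{k+1},
\end{equation}
where the sign is that of $x_k$, and also of $p_k$. The substitution $z\mapsto-z$ exchanges $M_+$ and $M_-$.

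\begin{definition}
A \emph{mode} of period $n$ and multiplier $\lambda>0$ is a nonzero solution with $z_n=\lambda z_0$, where $n\ge1$ is the first return time to the ray through $z_0$.
\end{definition}

The next statement is proved in Appendix~\ref{app:modes} from standard facts on circle maps and a theorem of Simpson \cite{Simpson}.

\begin{prop}\label{prop:modes}
{\rm(i)} The locked state of \eqref{eq:model} is exponentially stable if and only if there is no mode with $\lambda\ge1$.
{\rm(ii)} If there is a mode with $\lambda>1$, the locked state is Lyapunov unstable.
{\rm(iii)} Both exponential stability and the existence of a mode with $\lambda>1$ persist under small changes of the parameters.
\end{prop}

A priori, modes of all periods have to be examined. It turns out that one trajectory is enough. Define the \emph{test solution} by $z_0=(0,-1)$ if $g_-\ge g_+$, and by $z_0=(0,1)$ otherwise. It is the response to a frequency step with zero initial phase error. The first alternative holds whenever $I_+\le I_-$.

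\begin{theorem}\label{thm:criterion}
Let $T<\Tov$.
\begin{enumerate}
\item[(a)] The locked state of \eqref{eq:model} is exponentially stable if and only if the test solution tends to zero.
\item[(b)] Let $I_+\le I_-$ and $T<4RC$; the latter is automatic for $\zeta\ge1/4$. If $\beta_-\le1$ or $\tau_+\ge2\sqrt{\delta_+}$, the locked state is exponentially stable. Otherwise the test solution begins with one down pulse and a finite run of $A\ge1$ up pulses:
$x_1<0$, $x_2,\dots,x_{A+1}>0$, $x_{A+2}\le0$. Put
\[
P=\min\big\{\det(\Id-M_+^AM_-),\ \det(\Id-M_+^AM_-^2)\big\}.
\]
Then the locked state is exponentially stable if and only if $P>0$, and it is Lyapunov unstable if $P<0$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:criterion}.

\section{The jump of the hold-in range}

We follow the definition of \cite{KMYY} and, as in \cite{Leonov}, distinguish the range from the set.

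\begin{definition}
The \emph{hold-in set} consists of all $T\in(0,\Tov)$ for which the locked state of \eqref{eq:model} is asymptotically stable. The \emph{hold-in range} is the largest interval $(0,\Thold)$ contained in this set.
\end{definition}

The effect of mismatch can be seen on an example. Take $\beta_-=1.6$, $\beta_+=1.45$ and $r=4/15$, so that the currents differ by less than $10\%$. A matched loop with either of the two currents is inside the range \eqref{eq:known}. However, the test solution of the mismatched loop is
\[
(p_k,u_k):\quad(0,1)\to\big(-1,-\tfrac{11}5\big)\to\big(\tfrac{22}{19},\tfrac{22}{19}\big)\to\big(0,\tfrac{22}{19}\big).
\]
This is a mode with multiplier $22/19$, so the locked state is unstable. The general situation is as follows (see Appendix~\ref{app:jump}).

\begin{theorem}\label{thm:jump}
\begin{enumerate}
\item[(a)] If $I_+<I_-$, then
\[
\Thold\le\min\Big\{\sqrt{\frac{3C}{KI_h}},\ \Tov\Big\}.
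\]
If the first entry is less than $\Tov$, the locked state is Lyapunov unstable for all $T$ near it. The bound is sharp: for fixed $K,R,C,I_-$,
\[
\lim_{I_+\uparrow I_-}\Thold=\min\Big\{\sqrt{\frac{3C}{KI_-}},\ \Tov\Big\}.
\]
\item[(b)] If $0<1-I_-/I_+\le16\zeta^2$, in particular if $I_+>I_-$ and $\zeta\ge1/4$, then
\[
\Thold=\min\Big\{\sqrt{\frac{4C}{KI_h}},\ \Tov\Big\},
\]
and the hold-in set contains no $T>\Thold$.
\end{enumerate}
\end{theorem}

The two one-sided limits of $\Thold$ at $I_+=I_-$ differ exactly when $\zeta<1/\sqrt{12}$. Thus a formula of type \eqref{eq:known} that allows any tolerance on the currents cannot have a constant above $3$. The limit in (a) coincides with the upper estimate of the \emph{pull-in} range found in \cite{KMYY}. There it marks the birth of hidden oscillations beside a stable locked state; with a weaker up current it marks the loss of local stability.

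For $\zeta\ge1/4$, Theorems~\ref{thm:criterion}(b) and~\ref{thm:jump}(b) describe the hold-in set for all currents, except at the periods where $P=0$ or $\beta_h=2$. They also give the worst case over the mismatch.

\begin{corollary}\label{cor:worst}
Fix $K,R,C,I_-$. If $\zeta\ge1/4$, then
\[
\inf_{I_+>0}\Thold=\min\Big\{\sqrt{\frac{2C}{KI_-}},\ \Tov\Big\}.
\]
The equality $\Thold=\Tov$ holds for every $I_+>0$ if and only if $\zeta\ge1/\sqrt8$.
\end{corollary}

\section{The collapse of the hold-in range for small damping}

For equal currents and small $R$, the range \eqref{eq:known} does not depend on $R$. For unequal currents it is limited by modes of large period. In each oscillation such a mode loses a fraction of order $RC$ of its amplitude. It can regain a fraction of order $T^2$, depending on where the zeros of the phase error fall between the reference edges. The balance is computed in Appendix~\ref{app:small}.

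\begin{theorem}\label{thm:small}
Fix $K$, $C$ and $I_+\ne I_-$. Put
\[
\gamma=\begin{cases}
\dfrac14\Big(1-\dfrac1{(l+m)^2}\Big),&
\text{if }\dfrac{I_+}{I_-}=\dfrac{l^2}{m^2}\text{ with coprime positive integers $l,m$ and odd $l+m$},\\[2ex]
\dfrac14,&\text{otherwise}.
\end{cases}
\]
Then, as $R\to0$,
\begin{equation}\label{eq:Tstar}
\Thold=(1+o(1))\,T_*,\qquad T_*=\sqrt{\frac{\pi RC}{\gamma\,|\omega_+-\omega_-|}} .
\end{equation}
Moreover, there is $c>0$ such that for all small $R$ the hold-in set has at least $c/\sqrt R$ connected components.
\end{theorem}

Hence for a fixed mismatch, however small, \eqref{eq:known} does not remain a lower bound for all $R$ with any positive constant in place of $4$. The coefficient in \eqref{eq:Tstar} is discontinuous at a dense set of current ratios. For example, $\gamma=2/9$ for $I_+/I_-=1/4$, while $\gamma=1/4$ for all irrational ratios. No uniformity in the currents is claimed. Since the pull-in range lies within the hold-in range, the upper bounds in Theorems~\ref{thm:jump} and~\ref{thm:small} apply to it as well.

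\section{Conclusions}

For lightly damped loops, the hold-in formula of the second-order CP-PLL depends on the exact equality of the pump currents. Under infinitesimal mismatch the best constant is $3$ instead of $4$. Under a fixed mismatch the range decreases as $\sqrt R$ when $R\to0$. For $\zeta\ge1/\sqrt8$ overload is the only restriction, whatever the up current is, and this damping threshold cannot be lowered.

The results are local and concern the ideal circuit \eqref{eq:ode}. They do not give the amplitude of the oscillations that replace the locked state, and they do not decide asymptotic stability when the largest multiplier equals one. For $T\ge4RC$ the general criterion is Theorem~\ref{thm:criterion}(a), which is not a closed formula.

\appendices
\section{Modes of the first approximation}\label{app:modes}

We first prove Proposition~\ref{prop:modes}. We then describe solutions by the times at which they change sign, and bound the multiplier of a mode in terms of the number of sign changes.

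\subsection{Proof of Proposition~\ref{prop:modes}}
By \cite[Theorem~3.3]{Simpson}, if $q$ is continuous and positively homogeneous, $f$ is continuous and $f(z)=q(z)+o(|z|)$, then the origin is exponentially stable for $f$ if and only if all orbits of $q$ tend to zero.

We also use the following facts on orientation-preserving circle homeomorphisms \cite[Chapter~11]{Katok}. The rotation number depends continuously on the map. If it is rational, all periodic orbits have its denominator as their period, and every orbit is asymptotic to one of them. If it is irrational, there are no periodic orbits and the map is uniquely ergodic.

The map \eqref{eq:q} is an orientation-preserving homeomorphism of the plane. It induces the Lipschitz homeomorphism $G(z)=q(z)/|q(z)|$ of the unit circle, whose periodic orbits correspond to modes. With $\bar\delta=\max\delta_\pm<1$, the one-sided derivatives satisfy
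\begin{equation}\label{eq:der}
(G^n)'(z)=\frac{\det Dq^n(z)}{|q^n(z)|^2}\le\frac{\bar\delta^{\,n}}{|q^n(z)|^2}.
\end{equation}

(i) The quantity $k^{-1}\ln|q^k(z)|$ is a time average of the continuous function $\ln|q|$ along an orbit of $G$. For a rational rotation number it tends to $n^{-1}\ln\lambda$ for some mode. For an irrational one it tends to a constant, uniformly in $z$. This constant is negative by \eqref{eq:der}, because $(G^k)'\ge1$ at some point. So all solutions tend to zero exactly when no mode has $\lambda\ge1$.

(ii) By \eqref{eq:der}, the direction of a mode with $\lambda\ge1$ attracts nearby directions geometrically under $G^n$, from both sides. Let $\lambda>1$. Then a small closed arc around this direction is mapped into its interior, and $|q^n(z)|\ge\lambda_1|z|$ with $\lambda_1>1$ on the cone over the arc. The $n$th iterate of \eqref{eq:model} equals $q^n(z)+O(|z|^2)$. In a small ball it therefore preserves this cone and expands its vectors by a fixed factor greater than one. All nonzero orbits that start in the cone leave the ball.

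(iii) The two properties of the arc persist under small changes of the parameters, and they yield a fixed point of $G^n$ with multiplier above one. Exponential stability is equivalent to the open condition that $\max_{|z|=1}|q^k(z)|<1$ for some $k$. \hfill$\Box$

\subsection{Half-waves}\label{ssec:half}
Since $\det(\Id-M_\pm)=g_\pm>0$ and $0<\det M_\pm<1$, all positive eigenvalues of $M_\pm$ are less than one. So modes of period one have $\lambda<1$. If $\tau_\pm\ge2\sqrt{\delta_\pm}$ for one of the signs, such a mode exists. Then all modes have period one, and the locked state is exponentially stable. In what follows, half-waves are used only when $\tau_\pm<2\sqrt{\delta_\pm}$ for both signs.

Consider one of the two matrices and omit its sign. Define $S_0=0$, $S_1=1$, $S_{i+1}=\tau S_i-\delta S_{i-1}$. Then
\begin{equation}\label{eq:power}
M^i=\begin{pmatrix}-\delta S_{i-1}&\delta S_i\\-S_i&S_{i+1}\end{pmatrix},\qquad i\ge1 .
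\end{equation}
If $\tau=2\sqrt\delta\cos\phi$ with $0<\phi<\pi$, then $S_i=\delta^{(i-1)/2}\sin(i\phi)/\sin\phi$. Define $N\ge1$ by $S_1,\dots,S_N>0\ge S_{N+1}$. We have $N=1$ exactly when $\tau\le0$, and $N\phi<\pi\le(N+1)\phi$ whenever $\phi$ is defined.

Put $v(s)=(s,s-1)$ for $0\le s\le1$, and note that $Mv(1)=v(0)$. The second coordinate of $M^iv(s)$ is $-sS_i-(1-s)S_{i+1}$. It is nonpositive for $i<N$. For $i=N$ it decreases in $s$ and vanishes at
\[
s^*=\frac{-S_{N+1}}{S_N-S_{N+1}}\in[0,1).
\]
Let $b=N$ on the piece $[0,s^*]$ and $b=N+1$ on the piece $[s^*,1]$. Then $M^bv(s)$ lies in the quadrant $h\le0\le x$; on the second piece it suffices to check the two endpoints. Hence the equation
\begin{equation}\label{eq:half}
M^bv(s)=-\rho(s)\,v(F(s)-b)
\end{equation}
defines continuous functions $\rho(s)>0$ and $F(s)\in[b,b+1]$. They extend continuously to the line by $\rho(s+1)=\rho(s)$ and $F(s+1)=F(s)+1$. Integer translates of the two pieces are also called pieces. On each piece both $\rho$ and $\rho F$ are affine. As $\det(v(s),v(t))=t-s$, for $s,t$ in one piece we have
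\begin{equation}\label{eq:area}
W(s,t):=\rho(s)\rho(t)\big(F(t)-F(s)\big)=\delta^b(t-s).
\end{equation}
In particular, $F$ is increasing. The form $\det(Mz,z)$ is multiplied by $\delta$ at each step, which gives
\begin{equation}\label{eq:Q}
\begin{aligned}
&\rho(s)^2\,Q(F(s)-b)=\delta^b\,Q(s),\qquad 0\le s\le1,\\
&Q(s)=s^2+\tau s(1-s)+\delta(1-s)^2=1-rg(1-s)-gs(1-s).
\end{aligned}
\end{equation}

We say that a solution crosses zero downward at time $s\in[k,k+1]$ with amplitude $U>0$ if $z_k=Uv(s-k)$, and upward if $z_k=-Uv(s-k)$. Every nonzero solution has crossings, since neither linear recurrence has a nonzero solution of constant sign. By \eqref{eq:half}, a downward crossing at time $s$ is followed by an upward one at time $F_-(s)$, and the amplitude is multiplied by $\rho_-(s)$. The next half-wave is described by $F_+$ and $\rho_+$. For a full wave put
\[
\Phi=F_+\circ F_-,\qquad \Lambda(s)=\rho_-(s)\,\rho_+(F_-(s)).
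\]
Modes correspond to periodic orbits of $\Phi$ modulo one. If such an orbit has least period $j$, then $\Phi^j(s_0)=s_0+n$ with $n$ coprime to $j$, and $\lambda=\prod_{i=0}^{j-1}\Lambda(\Phi^i(s_0))$. We call $j$ the number of waves of the mode.

\subsection{Modes with several waves}
The next two lemmas are in the spirit of Denjoy's distortion argument: disjoint intervals can cover a given break point only once. Put $\sigma=\rho(0)$ and $\kappa=\max(1,\sigma^2)$.

\begin{lemma}\label{lem:dist}
We have $\rho\le\sigma$ and $\sigma\rho(s^*)\le\delta^N$. If $0\le t-s\le1$, then $W(s,t)\le\kappa(t-s)$. If, in addition, the open interval $(F(s),F(t))$ contains no integer, then $W(s,t)\le\delta^N(t-s)$.
\end{lemma}
\noindent{\bf Proof.}
Along the linear orbit $M^iv(s)$ we have $u_{N+1}=u_N+gx_{N+1}$. Hence $\rho=\max(-u_N,-u_{N+1})$ is convex on $[0,1]$. Both end values equal $\sigma$, so $\rho\le\sigma$. Adding \eqref{eq:area} for the pairs $(0,s^*)$ and $(s^*,1)$ gives
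$\sigma\rho(s^*)=\delta^Ns^*+\delta^{N+1}(1-s^*)\le\delta^N$.

For any constant $c$, the function $W(s,t)-c(t-s)$ is affine in each variable while that variable stays in a piece. Without decreasing the function, we can thus move $s$, and then $t$, until either $t-s\in\{0,1\}$ or both variables are endpoints of pieces. If $t-s<1$ at the end, the two points lie in one piece and \eqref{eq:area} applies. If $t-s=1$, then $W=\rho(s)^2\le\kappa$. This proves the first bound.

Under the additional assumption we may suppose that $s,t\in[s^*-1,s^*]$, because $F(s^*)$ is an integer. The moves keep the points in this interval. The case $t-s=1$ now gives $W=\rho(s^*)^2\le\delta^N$. \hfill$\Box$

\begin{lemma}\label{lem:waves}
A mode with $j$ waves satisfies
$\lambda^2\le\kappa_+\kappa_-\big(\delta_+^{N_+}\delta_-^{N_-}\big)^{j-1}$.
\end{lemma}
\noindent{\bf Proof.}
The downward crossing times divide $\mathbb R/\mathbb Z$ into $j$ arcs, and so do the upward ones. The map $F_-$ carries the first family of arcs onto the second, and $F_+$ carries the second onto the first. In each family at most one arc has an integer in its interior. Multiply the bounds of Lemma~\ref{lem:dist} over all $2j$ arcs. The lengths cancel, and each amplitude factor occurs twice. \hfill$\Box$

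\subsection{The case $T<4RC$}
\begin{lemma}\label{lem:r}
Let $r>1/4$.
{\rm(i)} For each half-wave, $\sigma=g-1$ if $N=1$, and $\sigma<1$ if $N\ge2$. In both cases $\kappa\delta<1$.
{\rm(ii)} Every mode with $\lambda\ge1$ has one wave.
{\rm(iii)} If $\max g_\pm\le2$ and $\min g_\pm<2$, the locked state is exponentially stable. In particular, this is so for $T\le2RC$.
\end{lemma}
\noindent{\bf Proof.}
If $N=1$, then $Mv(0)=(-\delta,-\tau)$ and $\sigma=\delta-\tau=g-1$. Hence
\[
\delta\sigma^2<(1-g/4)(g-1)^2=1-g(g-3)^2/4\le1 .
\]
If $N\ge2$, then $\tau>0$, and \eqref{eq:Q} gives $\sigma^2\le\delta^3/\min_{[0,1]}Q$. For $\delta\le3/4$ use
$Q\ge s^2+\delta(1-s)^2\ge\delta/(1+\delta)>\delta^3$.
For $\delta>3/4$ use $Q\ge\delta-g/4>\delta-rg=2\delta-1>\delta^3$. This proves (i).

Claim (ii) follows from (i) and Lemma~\ref{lem:waves}. In (iii), either there is a mode of period one, a case settled above, or $\Lambda\le\sigma_+\sigma_-<1$ by (i). Finally, $T\le2RC$ implies $g_\pm<1/r\le2$. \hfill$\Box$

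\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

We show first that a nondecaying mode attracts the test solution. This resembles Singer's principle that stable cycles attract critical orbits \cite{Singer}. We then relate modes to eigenvalues and derive the determinant condition.

\subsection{The test solution}
Necessity in (a) follows from Simpson's theorem. For sufficiency we may assume $g_-\ge g_+$. Suppose there is a mode with $\lambda\ge1$; its period $n$ is at least two. Let $J$ be the maximal open arc around its direction whose points converge to that direction under $G^n$. The arcs $J,GJ,\dots,G^{n-1}J$ are disjoint, and $G^nJ=J$. The endpoints of $J$ are fixed by $G^n$ and do not attract points of $J$. By \eqref{eq:der} their multipliers $\lambda',\lambda''$ are less than one.

We claim that one of these arcs contains $(1,0)$. Suppose not. The other switching direction $(-1,0)$ lies in at most one arc, and after renumbering it lies in none of $GJ,\dots,G^{n-1}J$. Then $q^{n-1}$ coincides on the cone over $GJ$ with an invertible linear map $L$, which carries this cone onto the cone over $J$. The arc $GJ$ lies in one of the half-circles $\pm x>0$. It is not the whole half-circle, since each half-circle meets its own image. So $GJ$ and $J$ are shorter than $\pi$.

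Write a vector of the mode in the cone over $J$ as $z=z'+z''$, with $z',z''$ on the two boundary rays. We have
\[
q(h,x)=(x,\,2x-h)-\min(g_+x,g_-x)\,(r,\,1+r),
\]
and the minimum is superadditive in $x$. Hence $q(z)=q(z')+q(z'')-c\,(r,1+r)$ with $c\ge0$. Applying $L$, we get
\[
(\lambda-\lambda')z'+(\lambda-\lambda'')z''=-c\,L(r,1+r).
\]
The left-hand side lies in the open cone over $J$. Therefore $c>0$, and $-(r,1+r)$ lies in the cone over $GJ$. But $c>0$ means that $J$ contains a switching direction, which must be $(-1,0)$. Then $GJ$ contains $(0,1)$ and lies in $x>0$, a contradiction.

Since $q(1,0)=(0,-1)$, the direction of the test solution converges geometrically to the orbit of the mode. The function $\ln|q^n|$ is Lipschitz on the circle, so $|z_{kn}|/\lambda^k$ has a positive limit. Thus the test solution does not tend to zero, and (a) follows from Proposition~\ref{prop:modes}.

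\subsection{From eigenvalues to modes}
From now until the end of Appendix~\ref{app:jump}, $S_i$ refers to $M_+$. Put
\[
\theta=-\tau_-,\qquad X_i=\theta S_i+\delta_-S_{i-1}.
\]
A similar verification of signs for $R=0$ appears in \cite[Theorem~3.3]{Lagarias}.

\begin{lemma}\label{lem:adm}
Let $\theta>0$, $a\ge1$, and $S_i>0$ for $1\le i<a$.
\begin{enumerate}
\item[(i)] If $X_a>0$, $S_a\ge-1$ and $S_{a+1}\le0$, then any real eigenvalue $\lambda\ge1$ of $M_+^aM_-$ is the multiplier of a mode.
\item[(ii)] If $X_{a+1}\le0$ and $\delta_-S_{a+1}>-1$, the same holds for $M_+^aM_-^2$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.}
We apply the matrices one by one to an eigenvector and check that the signs agree with \eqref{eq:q}.

(i) Let $z_0=(h_0,x_1)$ be the eigenvector. Then $z_1=(\delta_-x_1,x_2)$ with $x_2=-\theta x_1-h_0$. By \eqref{eq:power}, the equation $M_+^az_1=\lambda z_0$ reads
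\[
(\lambda+\delta_+S_a)h_0=-\delta_+X_ax_1,\qquad(\lambda+\delta_-S_a)x_1=S_{a+1}x_2 .
\]
Both brackets are positive. Hence $x_1\ne0$, and the normalization $x_1=-1$ gives $h_0>0$ and $x_2>0$. Also $\delta_+x_{a+1}=\lambda h_0>0$.

(ii) Let $z_{-1}=(h_{-1},x_0)$ be the eigenvector. Then $x_1=-\theta x_0-h_{-1}$ and $x_2=-\theta x_1-\delta_-x_0$. The second row of $M_+^az_1=\lambda z_{-1}$ is
\[
(\lambda+\delta_-S_{a+1})x_0=-X_{a+1}x_1 .
\]
Again $x_1\ne0$. For $x_1=-1$ we obtain $x_0\le0$, $h_{-1}>0$, $x_2>0$ and $\delta_+x_{a+1}=\lambda h_{-1}>0$.

In both cases $x_2$ and $x_{a+1}$ are positive. For $a\ge2$ so are the values between them, because the recurrence gives
$S_{a-1}x_{i+1}=S_{i-1}x_{a+1}+\delta_+^{i-1}S_{a-i}x_2$ for $1\le i\le a$. \hfill$\Box$

\subsection{The determinant condition}
In (b) we have $r>1/4$ and $g_+<g_-$, so that $\delta_+>\delta_-$ and $\tau_+>-\theta$. The two cases declared stable are covered by Lemma~\ref{lem:r}(iii) and Appendix~\ref{ssec:half}. In the remaining case $g_->2$. Then $\delta_-<1/2$, $\theta=g_--1-\delta_->0$ and $N_-=1$. Lemma~\ref{lem:r}(i) gives
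\begin{equation}\label{eq:aux}
\sigma_-=g_--1>1,\qquad\sigma_+<\sigma_-,\qquad\delta_-\theta<\delta_-\sigma_-^2<1 .
\end{equation}
The test solution has $z_1=(-\delta_-,\theta)$ and $x_{i+1}=X_i$ for $1\le i\le A+1$. Hence
\[
X_A>0\ge X_{A+1},\qquad A\in\{N_+,N_++1\},\qquad A+1<\Phi(0)\le A+2 .
\]

\emph{Step 1: if $P\le0$, there is a mode with $\lambda\ge1$, and $\lambda>1$ if $P<0$.}
One of the two matrices has such an eigenvalue. To apply Lemma~\ref{lem:adm} with $a=A$, it remains to check that $S_A\ge-1$ and $-1/\delta_-<S_{A+1}\le0$.
\begin{itemize}
\item If $\tau_+>0$, then $\phi_+<\pi/2$, $A\phi_+<\pi+\phi_+$ and $\pi\le(A+1)\phi_+<\pi+2\phi_+$. The sine formula gives $S_A\ge-1$ and $-2\le S_{A+1}\le0$.
\item If $\tau_+\le0$ and $A=1$, then $S_1=1$ and $0\ge S_2=\tau_+>-\theta>-1/\delta_-$.
\item If $\tau_+\le0$ and $A=2$, then $X_2>0$ gives $\tau_+^2\le\theta|\tau_+|<\delta_-<\delta_+$. So $S_2>-1$ and $-1<S_3=\tau_+^2-\delta_+<0$.
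\end{itemize}

\emph{Step 2: if there is a mode with $\lambda\ge1$, then $P\le0$.}
Let $s^*=\theta/(1+\theta)\in(0,1)$ be the break point of $F_-$. By Lemma~\ref{lem:dist} and \eqref{eq:aux},
\begin{equation}\label{eq:ends}
\Lambda(s^*-1)=\Lambda(s^*)\le\rho_-(s^*)\,\sigma_-\le\delta_-<1 .
\end{equation}
By Lemma~\ref{lem:r}(ii) the mode has one wave. So $\Phi(s_0)=s_0+n$ and $\Lambda(s_0)=\lambda$ for some $s_0\in(s^*-1,s^*)$.

The map $F_-$ sends $[s^*-1,s^*]$ onto $[1,2]$. Therefore, if $s$ is in this interval and $\Phi(s)\in[a+1,a+2]$ for an integer $a$, then
\begin{equation}\label{eq:cell}
\Lambda(s)\,v(\Phi(s)-a-1)=
\begin{cases}M_+^aM_-\,v(s),&s\ge0,\\ M_+^aM_-^2\,v(s+1),&s\le0.\end{cases}
\end{equation}
On an interval where one such formula holds, $\Lambda$ is affine. Since the determinants are less than one, distinct points of this interval satisfy
\begin{equation}\label{eq:contr}
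\Lambda(s)\Lambda(t)\,|\Phi(t)-\Phi(s)|<|t-s| .
\end{equation}

Let $s_0>0$. Denote by $[c,d]$ the set of $s\in[0,s^*]$ with $\Phi(s)\in[n,n+1]$; it contains $s_0$ in its interior. Suppose that $\Phi(0)\le n$. Then $\Phi(c)=n$, so $\Phi(s_0)-\Phi(c)=s_0\ge s_0-c$, and \eqref{eq:contr} gives $\Lambda(c)<1$. As $\Lambda$ is affine, $\Lambda(d)>1$. Now \eqref{eq:contr} gives $\Phi(d)<n+d<n+1$. Hence $d=s^*$, contrary to \eqref{eq:ends}. Thus $\Phi(0)$ and $\Phi(s_0)$ both lie in $(n,n+1)$.

For $s_0<0$, apply the same argument with left and right exchanged to the set of $s\in[s^*-1,0]$ with $\Phi(s)\in[n-1,n]$. It excludes $\Phi(0)\ge n$, so $\Phi(0)$ and $\Phi(s_0)$ both lie in $(n-1,n)$.

In all cases, including $s_0=0$, we have $A+1<\Phi(s_0)\le A+2$. By \eqref{eq:cell}, $\lambda$ is an eigenvalue of $M_+^AM_-$ if $s_0>0$, and of $M_+^AM_-^2$ if $s_0\le0$. The other eigenvalue lies in $(0,1)$, so $P\le0$.

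The two steps and Proposition~\ref{prop:modes} prove (b). \hfill$\Box$

\section{Proof of Theorem~\ref{thm:jump} and Corollary~\ref{cor:worst}}\label{app:jump}

The upper bounds come from growing modes of periods two and three. The lower bounds come from an energy balance that excludes periodic solutions.

\subsection{Modes of periods two and three}\label{ssec:23}
Note that $1/g_+=1/(2\beta_+)+r$ and $1/g_-=1/(2\beta_-)$. From \eqref{eq:power},
\[
\det(\Id-M_+^aM_-)=1+\delta_-\delta_+^a+(\delta_-+\delta_+)S_a-\tau_-S_{a+1},
\]
and a symmetric formula holds with the two matrices exchanged. With $\xi_\pm=1/(2\beta_\pm)-1/3$, substitution gives
\begin{align}
\det(\Id-M_+M_-)&=(1+\delta_+)(1+\delta_-)-\tau_+\tau_-=g_+g_-(2/\beta_h-1),\label{eq:P2}\\
\det(\Id-M_+^2M_-)&=3g_+^2g_-\,(\xi_+^2+2\xi_+\xi_-+r\xi_-),\label{eq:P3a}\\
\det(\Id-M_+M_-^2)&=3g_+g_-^2\,(\xi_-^2+2\xi_+\xi_--r\xi_+).\label{eq:P3b}
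\end{align}

Let $\beta_h>2$, with arbitrary currents. Then \eqref{eq:P2} is negative. Since $\tau_\pm<1+\delta_\pm$, both traces are negative. Lemma~\ref{lem:adm}(i) with $a=1$ yields a mode with $\lambda>1$.

Now let $I_+<I_-$ and $\beta_h=3/2$. Then $\xi_+=-\xi_-=\xi>0$, and both brackets in \eqref{eq:P3a}, \eqref{eq:P3b} equal $-\xi(\xi+r)<0$. We have $g_->3$, so $\theta>0$. Condition \eqref{eq:ov} says that $r<1/3-\xi$, whence
\[
|\tau_+|=g_+\big|2\xi+r-\tfrac13\big|<g_+\big(\tfrac13+\xi\big)=\delta_+<1 .
\]
Thus $S_2>-1$ and $S_3<0$. If $X_2>0$, apply Lemma~\ref{lem:adm}(i) with $a=2$. If $X_2\le0$, apply Lemma~\ref{lem:adm}(ii) with $a=1$. In both cases there is a mode with $\lambda>1$.

\subsection{Periodic solutions}
For equal currents the next lemma corresponds to the Lyapunov function argument of \cite{Curran,KMYY}. Put $D=1/g_+-1/g_-$. The matched loop has $D=r$, so it lies exactly on the boundary of the region $|D|<r$.

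\begin{lemma}\label{lem:energy}
Suppose there is a nonzero periodic solution. If $|D|<r$, then $\beta_h=2$. If $I_+=I_-$, then $\beta_h\in\{3/2,2\}$.
\end{lemma}
\noindent{\bf Proof.}
Put $y_k=u_k-u_{k-1}$. By \eqref{eq:scalar}, $x_k=y_k/g_\pm$ and $u_k=x_k-x_{k+1}-ry_k$. Summation over a period gives
\[
0=\sum(u_k^2-u_{k-1}^2)=\sum u_k(y_k+y_{k+1})=\sum(x_ky_{k+1}-x_{k+1}y_k)-rE,
\]
where $E=\frac12\sum(y_k+y_{k+1})^2$. Let $\Sigma_1$ be the sum of $|y_ky_{k+1}|$ over the pairs with $y_k<0<y_{k+1}$, and $\Sigma_2$ the same sum over the pairs with $y_k>0>y_{k+1}$. The identity becomes
\[
rE=D(\Sigma_1-\Sigma_2).
\]
Pairs of one kind are disjoint, so $\sum y_k^2\ge2\max(\Sigma_1,\Sigma_2)$. Hence
\[
E\ge\sum y_k^2-\Sigma_1-\Sigma_2\ge|\Sigma_1-\Sigma_2| .
\]
If $|D|<r$, then $E=0$, so $y_{k+1}=-y_k\ne0$ for all $k$. If $D=r$, then $\sum y_k^2=2\Sigma_1$. In both cases the nonzero terms of $\{y_k\}$ split into pairs $(-c,c)$ of consecutive terms with $c>0$. So $u_k$ has one value $U$ before and after all these pairs.

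We now use $u_k=h_k-x_{k+1}$. In the middle of a pair it gives $U-c=-c/\beta_h$. Just before a pair it gives $U=h_k+c/(2\beta_-)$ with $h_k\ge0$. Thus $U>0$, and $c$ is the same for all pairs. If $y_k=c$, then $h_k=c/(2\beta_+)$, and the two relations give $\beta_h=2$. The other possibility, $y_k=h_k=0$, arises only for equal currents and gives $\beta_h=3/2$. \hfill$\Box$

\subsection{Completion of the proofs}
By Lemma~\ref{lem:r}(iii), the locked state is exponentially stable for $T\le2RC$, $T<\Tov$, whatever the currents are. On an interval $(0,T_1)$ free of nonzero periodic solutions, the two conditions in Proposition~\ref{prop:modes}(iii) are open and complementary. By connectedness, the locked state is exponentially stable on the whole interval.

(a) The upper bound and the instability follow from Appendix~\ref{ssec:23} and Proposition~\ref{prop:modes}. Let $T_1<\min\{\sqrt{3C/(KI_-)},\Tov\}$. By Lemma~\ref{lem:energy} the matched loop is exponentially stable on $(0,T_1]$. By openness and compactness, stability for $2RC\le T\le T_1$ persists when $I_+$ is close to $I_-$. Smaller periods are always stable. This proves the formula for the limit.

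(b) For $T>2RC$, i.e. $r<1/2$, we have
\[
r>D=r-\Big(1-\frac{I_-}{I_+}\Big)\frac{r^2}{4\zeta^2}\ge r-4r^2>-r .
\]
By Lemma~\ref{lem:energy} the locked state is exponentially stable for $\beta_h<2$. By Appendix~\ref{ssec:23} it is unstable for $\beta_h>2$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor:worst}.}
Let $\zeta\ge1/4$. The lower bound follows from Theorem~\ref{thm:criterion}(b) for $I_+\le I_-$, and from Theorem~\ref{thm:jump}(b) and $I_h<2I_-$ for $I_+>I_-$. For every $\zeta$, the mode of period two gives $\Thold\le\sqrt{4C/(KI_h)}$, which tends to $\sqrt{2C/(KI_-)}$ as $I_+\to\infty$. The last number is at least $\Tov$ exactly when $\zeta\ge1/\sqrt8$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

We expand the half-wave maps, compute the multipliers of all modes that can matter, and then construct growing modes. Denote the fractional part by $\{s\}$, and put
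\[
\psi(s)=\{s\}(1-\{s\}),\qquad\nu=\frac{\omega_+}{\omega_++\omega_-}.
\]
If $I_+/I_-=l^2/m^2$ with coprime $l,m$, then $\nu=l/(l+m)$ in lowest terms; otherwise $\nu$ is irrational. Hence $\gamma=\sup_{n\in\mathbb Z}\psi(n\nu)$. The function $\psi$ is Lipschitz and satisfies
\begin{equation}\label{eq:psi}
\psi(s+t)\le\psi(s)+\psi(t),\qquad
\frac1j\sum_{i=0}^{j-1}\psi\Big(s+\frac ij\Big)=\frac{1-j^{-2}}6+\frac{\psi(js)}{j^2}.
\end{equation}
Indeed, for $s,t\in[0,1]$ the two sides of the inequality differ by $2st$ if $s+t\le1$, and by $2(1-s)(1-t)$ otherwise. The identity is the multiplication formula for the Bernoulli polynomial $B_2=1/6-\psi$.

Periods $T\le2RC$ are stable by Lemma~\ref{lem:r}, and $\Tov\to\infty$. We therefore consider $2RC\le T\le3T_*$. In this range $RC=O(T)$ and $T^2=O(RC)$. All estimates below are uniform in $T$ and $s$ as $R\to0$.

\subsection{Expansion of the half-wave maps}
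For either sign, $g=\omega^2T^2(1+O(RCT))$ and $1-\delta=rg=\omega^2RCT(1+O(RCT))$. Since
\[
2-\frac{\tau}{\sqrt\delta}=\frac{g-(1-\sqrt\delta)^2}{\sqrt\delta}=\omega^2T^2\big(1+O(T^2)\big),
\]
the angle $\phi$ is defined, and $\phi=\omega T(1+O(T^2))$.

Up to a constant factor, a half-wave has the form $x_i=\delta^{i/2}\sin((i-t)\phi)$, $h_i=\delta x_i$, with $t\in[0,1]$. Its initial crossing time is
\[
H(t)=\frac{\sqrt\delta\,\sin(t\phi)}{\sqrt\delta\,\sin(t\phi)+\sin((1-t)\phi)}=t+O(T^2).
\]
Extend this homeomorphism of $[0,1]$ by $H(t+1)=H(t)+1$. The next zero of the sine is at $t+\pi/\phi$, so $F(H(t))=H(t+\pi/\phi)$. Thus $F$ depends continuously on $T$, and
\begin{equation}\label{eq:Fexp}
F_\pm(s)=s+\frac{\pi}{\omega_\pm T}+O(T).
\end{equation}
In \eqref{eq:Q} we have $b\ln\delta=-\pi\omega RC+O(RCT)$ for $b=N,N+1$, and $\ln Q(s)=-\omega^2T^2\psi(s)+O(RCT)$. Therefore
\begin{equation}\label{eq:rhoexp}
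2\ln\rho_\pm(s)=-\pi\omega_\pm RC+\omega_\pm^2T^2\big[\psi(F_\pm(s))-\psi(s)\big]+O(RCT).
\end{equation}
These expansions are symmetric in the two signs, and so is $\gamma$. We may thus assume $\omega_->\omega_+$.

\subsection{Multipliers}
By \eqref{eq:rhoexp}, $\ln\kappa_\pm=O(RC)$, whereas $N_\pm\ln\delta_\pm=-\pi\omega_\pm RC(1+O(T))$. Lemma~\ref{lem:waves} then shows that a mode with $\lambda\ge1$ has at most $j_0$ waves, where $j_0\ge1$ does not depend on $R$ or $T$.

Consider any mode with $j\le j_0$ waves. Let $s_0<s_1<\dots<s_{2j}=s_0+n$ be its crossing times, the even ones being downward. By \eqref{eq:Fexp},
\[
s_{2i}=s_0+\frac{in}j+O(T),\qquad s_{2i+1}=s_{2i}+\frac{n\nu}j+O(T).
\]
As $n$ is coprime to $j$, the identity in \eqref{eq:psi} gives
\[
\Psi:=\frac1j\sum_{i=0}^{j-1}\big[\psi(s_{2i+1})-\psi(s_{2i})\big]
=\frac{\psi(js_0+n\nu)-\psi(js_0)}{j^2}+O(T).
\]
Summing \eqref{eq:rhoexp} over the $2j$ half-waves, we obtain
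\[
\frac2j\ln\lambda=-\pi(\omega_++\omega_-)RC+(\omega_-^2-\omega_+^2)T^2\Psi+O(RCT).
\]
By the definition of $T_*$, this means that
\begin{equation}\label{eq:mult}
\frac{2\ln\lambda}{j\pi(\omega_++\omega_-)RC}
=\frac{T^2}{T_*^2}\cdot\frac{\psi(js_0+n\nu)-\psi(js_0)}{\gamma j^2}-1+O(T).
\end{equation}

\subsection{Stable and unstable periods}
By \eqref{eq:psi}, $\psi(js_0+n\nu)-\psi(js_0)\le\psi(n\nu)\le\gamma$. So the right-hand side of \eqref{eq:mult} is at most $T^2/T_*^2-1+O(T)$. Fix $\varepsilon\in(0,1)$. For small $R$ and all $T\le(1-\varepsilon)T_*$ there is no mode with $\lambda\ge1$, and hence $\Thold\ge(1-\varepsilon)T_*$.

The set $\mathcal N=\{n\in\mathbb Z:\psi(n\nu)>\gamma/(1+\varepsilon)\}$ is nonempty and has bounded gaps, since the rotation by $\nu$ is periodic or minimal. Let $T$ run through $[(1+\varepsilon)T_*,(1+2\varepsilon)T_*]$. The continuous function
\[
\Phi(0)=\frac\pi T\Big(\frac1{\omega_+}+\frac1{\omega_-}\Big)+O(T)
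\]
then covers an interval whose length has order $\varepsilon/T_*$. So it takes at least $c_\varepsilon/\sqrt R$ different values $n\in\mathcal N$, where $c_\varepsilon>0$.

At each corresponding period there is a mode with $j=1$ and $s_0=0$. For this mode the right-hand side of \eqref{eq:mult} is at least $\varepsilon+O(T)>0$. By Proposition~\ref{prop:modes} the locked state is unstable, so $\Thold\le(1+2\varepsilon)T_*$. This proves \eqref{eq:Tstar}.

At these unstable periods the rotation number $\lim_k\Phi^k(0)/k$ takes different integer values. Between any two of them it is irrational for some $T$. For that $T$ there are no modes, and the locked state is exponentially stable. Taking $\varepsilon=1/2$, we obtain the bound on the number of components. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Gardner} F.~M. Gardner, ``Charge-pump phase-lock loops,'' \emph{IEEE Trans. Commun.}, vol.~28, no.~11, pp.~1849--1858, 1980.
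\bibitem{Paemel} M.~Van Paemel, ``Analysis of a charge-pump PLL: a new model,'' \emph{IEEE Trans. Commun.}, vol.~42, no.~7, pp.~2490--2498, 1994.
\bibitem{Model} N.~Kuznetsov, M.~Yuldashev, R.~Yuldashev, M.~Blagov, E.~Kudryashova, O.~Kuznetsova, and T.~Mokaev, ``Charge pump phase-locked loop with phase-frequency detector: closed form mathematical model,'' arXiv:1901.01468, 2019.
\bibitem{Curran} P.~F. Curran, C.~Bi, and O.~Feely, ``Dynamics of charge-pump phase-locked loops,'' \emph{Int. J. Circuit Theory Appl.}, vol.~41, no.~11, pp.~1109--1135, 2013.
\bibitem{Razavi} A.~Homayoun and B.~Razavi, ``On the stability of charge-pump phase-locked loops,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~63, no.~6, pp.~741--750, 2016.
\bibitem{KMYY} N.~V. Kuznetsov, A.~S. Matveev, M.~V. Yuldashev, and R.~V. Yuldashev, ``Nonlinear analysis of charge-pump phase-locked loop: the hold-in and pull-in ranges,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~68, no.~10, pp.~4049--4061, 2021; arXiv:2005.00864.
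\bibitem{Rhee} W.~Rhee, ``Design of high-performance CMOS charge pumps in phase-locked loops,'' in \emph{Proc. IEEE ISCAS}, vol.~2, 1999, pp.~545--548.
\bibitem{Hassouneh} M.~A. Hassouneh, E.~H. Abed, and H.~E. Nusse, ``Robust dangerous border-collision bifurcations in piecewise smooth systems,'' \emph{Phys. Rev. Lett.}, vol.~92, 070201, 2004.
\bibitem{Ganguli} A.~Ganguli and S.~Banerjee, ``Dangerous bifurcation at border collision: when does it occur?'' \emph{Phys. Rev. E}, vol.~71, 057202, 2005.
\bibitem{Do} Y.~Do and H.~K. Baek, ``Dangerous border-collision bifurcations of a piecewise-smooth map,'' \emph{Commun. Pure Appl. Anal.}, vol.~5, no.~3, pp.~493--503, 2006.
\bibitem{Simpson} D.~J.~W. Simpson, ``The stability of fixed points on switching manifolds of piecewise-smooth continuous maps,'' \emph{J. Dynam. Differential Equations}, vol.~32, 2020; cited with the numbering of arXiv:1612.02932.
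\bibitem{Beardon} A.~F. Beardon, S.~R. Bullett, and P.~J. Rippon, ``Periodic orbits of difference equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~125, pp.~657--674, 1995.
\bibitem{Lagarias} J.~C. Lagarias and E.~Rains, ``Dynamics of a family of piecewise-linear area-preserving plane maps I. Rational rotation numbers,'' \emph{J. Difference Equ. Appl.}, vol.~11, pp.~1089--1108, 2005; arXiv:math/0301294.
\bibitem{Leonov} G.~A. Leonov, N.~V. Kuznetsov, M.~V. Yuldashev, and R.~V. Yuldashev, ``Hold-in, pull-in, and lock-in ranges of PLL circuits: rigorous mathematical definitions and limitations of classical theory,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~62, no.~10, pp.~2454--2464, 2015.
\bibitem{Katok} A.~Katok and B.~Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\bibitem{Singer} D.~Singer, ``Stable orbits and bifurcation of maps of the interval,'' \emph{SIAM J. Appl. Math.}, vol.~35, no.~2, pp.~260--267, 1978.
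\end{thebibliography}

\end{document}
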